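# Proximal decomposition in subpolynomially many rounds on subspaces of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $(x,y)\in A\times A^\perp$ with $y\in Tx$, where $T$ is a product of $p$ maximal monotone operators on $\mathbb R^d$ and $A$ is a known subspace. In one round, each block performs one exact proximal decomposition on its graph. The coordinator's computations between rounds are unrestricted. Suppose that $d$ and the width of $A$ are fixed, as in multi-period problems with a fixed number of state variables. If a solution exists, we show that $p^{o(1)}\log^2(2/\varepsilon)$ rounds bring the relative residual below $\varepsilon$, without smoothness or strong monotonicity. For strongly monotone Lipschitz blocks with condition number $\kappa$, coupled only to their neighbours, $\kappa^{o(1)}\log(2/\varepsilon)$ rounds suffice for every $p$. The known bound for optimally scaled proximal decomposition is $O(\kappa\log(2/\varepsilon))$. We also show that an orbit of $p$ black-box nonexpansive maps in fixed dimension can be computed in $p^{o(1)}\log^2(2/\varepsilon)$ rounds of parallel evaluations. The bounds are asymptotic and have large constants.

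**Key words.** proximal decomposition, partial inverse, oracle complexity, multi-period programming, parallel-in-time methods

**AMS subject classifications.** 90C25, 47H05, 68Q25

## 1. Introduction.

Let $X=(\mathbb R^d)^p$ and $T=T_1\times\dots\times T_p$, where each block $T_t$ is maximal monotone on $\mathbb R^d$. Let $A$ be a subspace of $X$ and $B=A^\perp$. Our problem is

$$\text{(P)}\qquad \text{Find } z=(x,y)\in A\times B \text{ such that } z_t=(x_t,y_t)\in \mathrm{Gr}(T_t),\quad t=1,\dots,p .$$

The main example is the multi-period convex program

$$\min\ \sum_{t=1}^p f_t(\xi_{t-1},\xi_t),\qquad \xi_t\in\mathbb R^n. \tag{1}$$

Each period receives its own copies of its two states, $T_t=\partial f_t$, and $A$ expresses that the copies agree.

The *proximal decomposition* of $(x_t,y_t)$ is the unique $(u,v)\in\mathrm{Gr}(T_t)$ with $u+v=x_t+y_t$. Spingarn's partial inverse method [17] was written in the following form by Mahey, Oualibouch and Pham Dinh [13].

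ALGORITHM 1 (PDG). *Given $z\in A\times B$, decompose all the $z_t$ in parallel. Project the result onto $A\times B$, and repeat.*

Suppose that $T$ is $\rho$-strongly monotone and $L$-Lipschitz, and put $\kappa=L/\rho$. It is proved in [13] that PDG applied to $\lambda T$, with $\lambda=1/L$, reaches accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. The constant was improved in [1]. For gradients, another scaling gives the order $\sqrt\kappa$ [6]. That order is optimal for deterministic methods with proximal oracles when the dimension may grow with $\kappa$ [18].

We ask how much of this cost comes from the separation into blocks, and how much from the simple way in which PDG uses their answers. In a *round*, a coordinator sends one point to each block and receives its proximal decomposition. The coordinator knows $A$ and the constants in the hypotheses. It may choose the points by any deterministic rule based on earlier answers. We count rounds only.

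The general methods that avoid the dependence on $\kappa$ pay for it in $p$.

- For convex programs, interior point methods have iteration bounds of order $\sqrt{pd}\,\log(1/\varepsilon)$ [16]. The cutting plane method of Dong et al. [3] makes about $pd\log(1/\varepsilon)$ adaptive subgradient calls.
- Dual dynamic programming exploits the small state dimension in (1), but it passes through the periods one after another [11].
- Parallel-in-time schemes such as parareal [12] rely on a good coarse model of the dynamics.

Logarithmic iteration bounds are known for special blocks, namely scalar convex functions [9] and submodular functions on small sets [2]. We know of no earlier bound for (1), with arbitrary blocks and a fixed $n\ge2$, that is subpolynomial in both $\kappa$ and $p$.

We obtain such a bound whenever $d$ and the *width* $w$ of $A$ are fixed. The width counts the independent couplings between the first $t$ blocks and the remaining ones. It is at most $n$ in (1). Put

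$$\Lambda(s)=d^2\,2^{C(w+1)^2\sqrt{\log 2s}},$$

where $C$ is a sufficiently large absolute constant and logarithms are in base 2. For fixed $d$ and $w$, we have $\Lambda(s)=s^{o(1)}$.

In §2 we turn the proximal decomposition into a test that excludes regions from a graph. In §3 we prove that $\Lambda(p)\log^2(4d\kappa/\varepsilon)$ rounds suffice for strongly monotone Lipschitz blocks. In §4 we remove the dependence on $p$ when only neighbouring blocks are coupled. We then treat arbitrary maximal monotone blocks, with the residual as the measure of accuracy. The Appendix deals with orbits of nonexpansive maps.

## 2. The proximal decomposition as a test on the graph.

For a pair $z=(x,y)$, whether a single block or a whole vector, let $q(z)=\langle x,y\rangle$. Then $|q(z)|\le\|z\|^2/2$, and $q$ vanishes on the subspace $S=A\times B$. By Minty's theorem [14], a monotone operator is maximal if and only if every point has a proximal decomposition on its graph.

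Throughout §§2 and 3 we assume that, for a known $\sigma\in(0,1/2]$,

$$q(g-g')\ge\sigma\|g-g'\|^2\qquad\text{for all } g,g'\in\mathrm{Gr}(T_t)\text{ and all } t. \tag{2}$$

If $T$ is $\rho$-strongly monotone and $L$-Lipschitz, then $\lambda T$ satisfies (2) with $\sigma=\lambda\rho/(1+\lambda^2L^2)$. For $\lambda=1/L$ this gives $\sigma=1/(2\kappa)$.

If $g$ and $g'$ are the decompositions of $z$ and $z'$, then

$$(1+2\sigma)\|g-g'\|^2\le\|g-g'\|^2+2q(g-g')=\|(x+y)-(x'+y')\|^2. \tag{3}$$

The right side is at most $2\|z-z'\|^2$, and it equals $\|z-z'\|^2$ when $z,z'\in S$. Thus PDG is a contraction with ratio $(1+2\sigma)^{-1/2}$. Its fixed points are the solutions of (P) [13, §3], so there is a unique solution $z^*$.

Let $g^0$ be the decomposition of the origin. Since $q(g^0)=-\|g^0\|^2/2$ and $q(z^*)=0$,

$$\sigma\|z^*-g^0\|^2\le q(z^*-g^0)\le\|z^*\|\,\|g^0\|-\tfrac12\|g^0\|^2 .$$

It follows that

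$$\tfrac12\|g^0\|\le\|z^*\|\le\tfrac2\sigma\|g^0\|. \tag{4}$$

Indeed, if the second inequality failed, we would have $\|z^*-g^0\|\ge\frac34\|z^*\|$. This would give $\frac9{16}\sigma\|z^*\|\le\|g^0\|$, a contradiction.

If $g^0=0$, the problem is solved. Otherwise we divide the graphs by $2\|g^0\|/\sigma$. After one round we may therefore assume that

$$\sigma/4\le\|z^*\|\le1. \tag{5}$$

Put $q_\sigma=q-\sigma\|\cdot\|^2$. A point $z\in\mathbb R^{2d}$ is *compatible* with block $t$ if $q_\sigma(z-g)\ge0$ for every answer $g$ given so far by that block. The set of *candidates* is

$$\Sigma=\{z\in S:\ \|z\|\le1,\ z_t\text{ is compatible with block } t \text{ for every } t\}.$$

This set decreases as answers arrive, and it always contains $z^*$.

The next lemma is the only place where we query the blocks from now on. Its cuts are of the kind used by Fitzpatrick [5] and in projective splitting [4], and we apply the classical centre of gravity method to them. We use Grünbaum's theorem [8]: a closed half-space that does not contain the centroid of a convex body in its interior contains at most a fraction $1-1/e$ of its volume.

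LEMMA 2.1 (test). *Fix a block $t$. Let $\delta>0$, and let $Z,Z'$ be nonempty subsets of the unit ball of $\mathbb R^{2d}$. Suppose that*

- *$q_\sigma(z-z')\le\delta$ when $z$ and $z'$ both lie in $Z$ or both lie in $Z'$;*
- *$q_\sigma(z-z')\le-4\delta$ when $z\in Z$ and $z'\in Z'$.*

*Then, after $O(d\log(2/\delta))$ queries to block $t$, one of the two sets contains no compatible point.*

*Proof.* Since $|q_\sigma(z)|\le\|z\|^2$, the hypotheses force $\delta\le1$. Lift $z$ to $\hat z=(z,q_\sigma(z))\in\mathbb R^{2d+1}$, and define

$$\beta\big((z,s),(z',s')\big)=s+s'-q_\sigma(z)-q_\sigma(z')+q_\sigma(z-z').$$

This function is affine in each argument, and $\beta(\hat z,\hat z')=q_\sigma(z-z')$.

Let $M$ be the closed convex hull of the midpoints $(\hat z+\hat z')/2$ with $z\in Z$ and $z'\in Z'$. On $M\times M$ we have $\beta\le(2\delta-8\delta)/4=-3\delta/2$. Let $K$ be the closed neighbourhood of $M$ of radius $\delta/30$. It lies in the ball of radius 2, and each $m=(z,s)\in K$ satisfies

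$$\beta(m,m)=2(s-q_\sigma(z))\le-\delta .$$

Let $m=(z,s)$ be the centroid of $K$. Query $z$, and let $g$ be the answer. The difference $z-g$ has the form $(e,-e)$, so $q_\sigma(z-g)\le0$. Hence

$$\beta(m,\hat g)=s-q_\sigma(z)+q_\sigma(z-g)\le-\delta/2 .$$

Replace $K$ by $K\cap\{\beta(\cdot,\hat g)\ge-\delta/2\}$, and repeat. Each query multiplies the volume by at most $1-1/e$. After $O(d\log(2/\delta))$ queries, $K$ has less volume than a ball of radius $\delta/30$.

By (3), applied to $z$ and $z_t^*$, every answer satisfies $\|g\|\le6$. Thus $\beta(\cdot,\hat g)$ is 13-Lipschitz. If some $z\in Z$ and some $z'\in Z'$ were both still compatible, no cut would have removed a point of the ball of radius $\delta/30$ around $(\hat z+\hat z')/2$. This contradicts the volume bound. □

We call this procedure a *test with threshold $\delta$*.

## 3. The decomposition algorithm on a subspace of bounded width.

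DEFINITION 3.1. *For $0\le t\le p$, let $\omega_t(x,y)=\sum_{i\le t}\langle x_i,y_i\rangle$. The width of $A$ is the largest rank of the bilinear forms $\omega_t$ on $A\times B$.*

This is a block version of the trellis state complexity of a linear code [10]. Suppose that $A$ is given by linear equations and that, for each $t$, at most $w$ of them involve both a block of index at most $t$ and a block of larger index. The coefficient vectors of the equations span $B$, and those supported on one side of the cut lie in the kernel of $\omega_t$. The width is therefore at most $w$. In (1) it is at most $n$, and each further equation linking all periods adds at most one.

From now on $A$ has width at most $w$, and $r=2w+2$. A *kernel* on a set $W$ is a function $\Gamma:W\times W\to\mathbb R$. Its *rank* is the dimension of the span of its rows $\Gamma(z,\cdot)$. For $z,z'\in S$, define

$$q_t(z,z')=q(z_t-z_t'),\qquad c_t=q_1+\dots+q_t,\qquad \nu_J=\sum_{t\in J}\max(-q_t,0).$$

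Expanding $c_t(z,z')=\omega_t(x-x',y-y')$ shows that $c_t$ has rank at most $r$. Hence $q_t$ has rank at most $2r$. Moreover $c_0=c_p=0$, so

$$|c_t|\le\nu_{\{1,\dots,p\}}\qquad\text{for all } t. \tag{6}$$

A negative value of $q_t(z,z')$ means that $z_t$ and $z'_t$ cannot both lie on $\mathrm{Gr}(T_t)$. Our aim is to discard candidates until the total conflict $\nu$ between any two remaining ones is small. We begin with a single block.

LEMMA 3.2 (pruning). *Let $W\subset\Sigma$, $V>0$ and $0<\eta\le1$, and suppose that $|q_t|\le V$ on $W\times W$. After at most $(25/\eta)^{4r}$ tests on block $t$, each with threshold $\eta V/6$, we have $q_t\ge-\eta V$ for all pairs of remaining candidates in $W$.*

*Proof.* Put $\delta=\eta V/6$. With the supremum norm on $W$, the rows of $q_t$ lie in a ball of radius $V$ in a space of dimension at most $2r$. The usual volume bound partitions $W$ into at most $(1+4V/\delta)^{2r}\le(25/\eta)^{2r}$ cells, such that rows from one cell differ by at most $\delta$.

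The kernel $q_t$ is symmetric and vanishes on the diagonal. Thus $q_t\le\delta$ within each cell. If a pair taken from two cells has $q_t<-6\delta$, then all pairs taken from these two cells have $q_t\le-4\delta$. Since $q_\sigma\le q$, Lemma 2.1 applies to the $t$-th components of the two cells, and it eliminates one of them. Do this for every such pair of cells. □

We call this a *pruning with level $V$ and precision $\eta$*. A *stage* consists of at most one pruning in each block, all performed in parallel.

Pruning every block with precision $1/p$ would control the total conflict, but its cost is polynomial in $p$. The saving comes from the following observation. Once the conflict on an interval is moderately small, the partial sums $c_t$ are almost nondecreasing there. A large entry then stays large up to one end of the interval. It can serve as a common pivot for all the kernels on that part, which lowers their rank. On the part where no entry is large, the errors are already smaller.

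The pivot step is ordinary Gaussian elimination, as in skeleton approximation [7]. The next definition describes what it leaves behind.

DEFINITION 3.3. *Let $W\subset\Sigma$, $J=\{s+1,\dots,e\}$ and $H>0$. A model of rank $k$ and size $H$ on $(W,J)$ consists of kernels $\Gamma_s,\dots,\Gamma_e$ on $W$ of rank at most $k$, and functions $a_t:W\to[0,\infty)$ for $t\in J$, such that for all $z,z'\in W$*

$$|\Gamma_t(z,z')|\le H,\qquad a_J(z):=\sum_{t\in J}a_t(z)\le H,$$

$$\big|q_t(z,z')-\Gamma_t(z,z')+\Gamma_{t-1}(z,z')\big|\le a_t(z)+a_t(z').$$

The kernels need not be symmetric. A model restricts to any subset of $W$ and any subinterval of $J$.

Put $D=\lceil\sqrt{\log 2p}\,\rceil$ and $b=2^D$, so that $p\le b^D$.

PROPOSITION 3.4. *Let a model of rank $k$ and size $H$ on $(W,J)$ be given, and let $0<\eta\le1$. There is a procedure of at most*

$$N_k=(4b)^k(D^2+1)$$

*stages, using only blocks in $J$, after which $\nu_J\le\eta H$ for all pairs of remaining candidates in $W$. Each of its prunings has precision at least $\eta b^{-20k}/10$ and level at least $Hb^{-3D(k+1)}$.*

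*Proof.* Discarding candidates preserves any inequality that holds for all pairs. Procedures on disjoint intervals can therefore run in parallel, and later procedures do not undo earlier ones. We use induction on $k$.

*Rank zero.* Here $|q_t(z,z')|\le a_t(z)+a_t(z')$. For each $t$ and each $h=2^{-i}H$ with $0\le i\le D^2$, prune the set $\{z\in W:a_t(z)\le h\}$ with level $2h$ and precision $\eta/10$. Any pair $z,z'$ belongs to one of these sets with

$$h\le2\big(a_t(z)+a_t(z')\big)+H/p .$$

Summing over $t$ gives $\nu_J\le(\eta/5)(4H+H)=\eta H$.

*Rank $k\ge1$.* Put

$$\theta=\frac{\eta}{40b^2(2D+1)} .$$

We prove the following claim by a second induction, on $j=0,\dots,D$. For any model of rank $k$ and any size $H$ on $(W,J)$ with $|J|\le b^j$, we can achieve

$$\nu_J(z,z')\le\theta H+40jb^2\theta\,\big(a_J(z)+a_J(z')\big) \tag{7}$$

for all remaining candidates $z,z'\in W$. Let $M_j$ be the number of stages used. For $j=D$, the right side of (7) is at most $(1+80Db^2)\theta H\le\eta H$, as required.

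For $j=0$ there is one block, and $|q_t|\le4H$. One pruning with precision $\theta/4$ suffices.

Now let $j\ge1$. Split $J$ into at most $b$ intervals of length at most $b^{j-1}$, and apply the claim to all of them in parallel. This gives

$$\nu_J(z,z')\le b\theta H+40(j-1)b^2\theta\,\big(a_J(z)+a_J(z')\big). \tag{8}$$

Put $\gamma=H/(40b)$. If $a_J(z)>\gamma$ or $a_J(z')>\gamma$, then $b\theta H\le40b^2\theta\,(a_J(z)+a_J(z'))$, and (8) already implies (7).

It remains to treat the set $W'$ of those candidates in $W$ that remain at this moment and satisfy $a_J\le\gamma$. We keep this set fixed for the rest of the step. On $W'\times W'$, inequality (8) gives

$$\nu_J\le(2j-1)b\theta H\le\gamma .$$

Write $\Delta_t=\Gamma_t-\Gamma_{t-1}$. By the definition of a model,

$$\sum_{t\in J}\max(-\Delta_t,0)\le3\gamma,\qquad \sum_{t\in J}|\Delta_t|\le2H+6\gamma\le3H\qquad\text{on } W'\times W'. \tag{9}$$

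Let $t^+$ be the first index in $\{s,\dots,e\}$ at which some entry of $\Gamma_t$ on $W'$ exceeds $10\gamma$. Let $t^-$ be the last index at which some entry is below $-10\gamma$. If no such index exists, set $t^+=e+1$ or $t^-=s-1$, respectively. Then $J$ is covered by

$$J^-=\{t\in J:t\le t^-\},\qquad J^+=\{t\in J:t>t^+\},\qquad J^0=\{t\in J:t^-+1<t<t^+\},$$

together with at most two single blocks, $t^-+1$ and $t^+$. Overlaps do no harm, and empty parts are skipped. We treat these parts in turn.

(a) *The single blocks.* Prune $W'$ with level $4H$ and precision $\theta/32$. Together, these blocks then contribute at most $\theta H/4$ to $\nu_J$.

(b) *The interval $J^0$.* All kernels involved are bounded on $W'$ by $10\gamma=H/(4b)$, and $a_{J^0}\le\gamma$. We thus have a model of rank $k$ and size $H/(4b)$. Split $J^0$ into at most $b$ intervals of length at most $b^{j-1}$, and apply the claim to them in parallel. We obtain

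$$\nu_{J^0}(z,z')\le\theta H/4+40(j-1)b^2\theta\,\big(a_J(z)+a_J(z')\big).$$

(c) *The intervals $J^+$ and $J^-$.* For $J^+$, choose $\tau,\tau'\in W'$ with $\Gamma_{t^+}(\tau,\tau')>10\gamma$. By (9), the number $\pi_t=\Gamma_t(\tau,\tau')$ satisfies $|\pi_t|\ge7\gamma\ge H/(8b)$ for $t^+\le t\le e$. For $J^-$, an entry below $-10\gamma$ at $t^-$ gives the same bound for $s\le t\le t^-$.

In either case, define on $W'$

$$E_t(z,z')=\frac{\Gamma_t(z,\tau')\,\Gamma_t(\tau,z')}{\pi_t},\qquad \Gamma'_t=\Gamma_t-E_t .$$

The rows of $\Gamma'_t$ lie in the row space of $\Gamma_t$ and vanish at $\tau'$, whereas the row $\Gamma_t(\tau,\cdot)$ does not vanish there. So $\Gamma'_t$ has rank at most $k-1$. Also $|\Gamma'_t|\le(1+8b)H$, and

$$|E_t-E_{t-1}|(z,z')\le8b\,|\Delta_t(z,\tau')|+8b\,|\Delta_t(\tau,z')|+64b^2|\Delta_t(\tau,\tau')| .$$

Set

$$a'_t(z)=a_t(z)+8b\,|\Delta_t(z,\tau')|+8b\,|\Delta_t(\tau,z)|+32b^2|\Delta_t(\tau,\tau')| .$$

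By (9), the sum of the $a'_t(z)$ is at most $(1+48b+96b^2)H\le128b^2H$. Hence $(\Gamma',a')$ is a model of rank $k-1$ and size $128b^2H$ on $(W',J^\pm)$. This remains true if $\tau$ or $\tau'$ is discarded later.

Apply the proposition for rank $k-1$, with $\eta'=\theta/(512b^2)$. Each of $J^+$ and $J^-$ then contributes at most $\theta H/4$.

Adding (a), (b) and (c) proves (7).

It remains to count. We have $M_0=1$ and $M_j\le2M_{j-1}+2N_{k-1}+1$. Therefore

$$M_D\le2^D(2N_{k-1}+2)\le4bN_{k-1}=N_k .$$

Since $20480(2D+1)\le b^{16}$, we have $\eta'\ge\eta b^{-20}$, which gives the bound on precisions. Sizes decrease only in (b). Between two reductions of the rank, they decrease by a factor of at most $(4b)^D\le b^{3D}$. In rank zero they decrease by at most $b^D$. This gives the bound on levels. □

We can now state the algorithm for a relative accuracy $\varepsilon\in(0,1)$.

ALGORITHM 2 (proximal decomposition with pruning).

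0. *Decompose the origin and normalize as in (5). Set $H=2$ and $\delta=\varepsilon^2\sigma^3/(1600\,dp)$.*
1. *While $H>\delta/2$, apply Proposition 3.4 to $W=\Sigma$ and $J=\{1,\dots,p\}$, with $\Gamma_t=c_t$, $a_t=0$, $k=r$ and $\eta=1/2$. Then halve $H$.*
2. *In each block in parallel, consider each of the $2d$ coordinates and the smallest closed interval containing its values on $\Sigma$. While this interval has length $\ell\ge7\sqrt{\delta/\sigma}$, test the candidates in its lowest third against those in its highest third, with threshold $\delta$.*
3. *Return any $\bar z\in\Sigma$, undoing the normalization.*

THEOREM 3.5. *Suppose that the blocks are maximal monotone and satisfy (2), and that $A$ has width at most $w$. Then Algorithm 2 returns $\bar z\in A\times B$ with $\|\bar z-z^*\|\le\varepsilon\|z^*\|$ after at most*

$$\Lambda(p)\,\log^2\frac{2d}{\sigma\varepsilon}$$

*rounds.*

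*Proof.* Initially $|c_t(z,z')|\le\|z-z'\|^2/2\le2$ on $\Sigma\times\Sigma$. If $|c_t|\le H$ for all $t$, then step 1 starts from a valid model. It achieves $\nu_{\{1,\dots,p\}}\le H/2$, and (6) gives $|c_t|\le H/2$. At the end of step 1 we therefore have $|q_t|\le\delta$ for all $t$ and all pairs of candidates.

In step 2, two points from opposite thirds satisfy

$$q_\sigma(z_t-z'_t)\le\delta-\sigma\ell^2/9\le-4\delta .$$

Lemma 2.1 applies, and each test multiplies $\ell$ by at most $2/3$. Afterwards $\Sigma$ has diameter at most

$$7\sqrt{2dp\,\delta/\sigma}\le\varepsilon\sigma/4\le\varepsilon\|z^*\| .$$

Since $z^*\in\Sigma$, the output has the required accuracy.

Step 1 has $O(\log(1/\delta))$ iterations, each consisting of $(4b)^r(D^2+1)$ stages. By Proposition 3.4 and Lemma 3.2, a stage needs at most $(500\,b^{20r})^{4r}$ tests per block. Each test takes $O\big(d(\log(1/\delta)+rD^2)\big)$ rounds. Step 2 takes $O(d^2\log^2(1/\delta))$ rounds. Finally,

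$$\log(1/\delta)=O\big(D^2+\log(2d/(\sigma\varepsilon))\big).$$

The total is $d^2\,2^{O(r^2D)}\log^2(2d/(\sigma\varepsilon))$. □

## 4. The influence of conditioning and scaling.

For $\rho$-strongly monotone and $L$-Lipschitz blocks, apply Theorem 3.5 to $\lambda T$. The queries are then the scaled decompositions of [13], and the error is measured on the pairs $(x,\lambda y)$. The choice $\lambda=1/L$ gives $\Lambda(p)\log^2(4d\kappa/\varepsilon)$ rounds. Any other fixed $\lambda$ affects the bound only through $\log(1/\sigma)$.

The rate of PDG does not depend on $p$. We recover this property when the coupling is local. Call $A$ a *staircase subspace* if each block has an orthogonal splitting $\mathbb R^d=X_t^-\times X_t^+$ such that $A=A_0\times\dots\times A_p$, with subspaces

$$A_0\subset X_1^-,\qquad A_t\subset X_t^+\times X_{t+1}^-\quad(1\le t<p),\qquad A_p\subset X_p^+ .$$

The subspace in (1) is of this kind. The proof below uses overlapping windows, as Schwarz methods do in optimal control [15].

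THEOREM 4.1. *Under the hypotheses of Theorem 3.5, suppose that $A$ is a staircase subspace. Then, for every $p$, the same accuracy can be reached in*

$$\Lambda(1/\sigma)\,\log^2(2d/\sigma)\,\lceil\log(1/\varepsilon)\rceil$$

*rounds. For strongly monotone Lipschitz blocks, with $d$ and $w$ fixed and $\lambda=1/L$, this is $\kappa^{o(1)}\lceil\log(1/\varepsilon)\rceil$.*

*Proof.* Translating the graph by a point of $S$ preserves all the hypotheses. It is therefore enough to treat $\varepsilon=1/2$ and then restart.

Choose $n=O(\sigma^{-1}\log(2/\sigma))$ with $(1+2\sigma)^{-n/2}\le\sigma/100$. Cut $\{1,\dots,p\}$ into consecutive cores of length $n$, the last one possibly shorter. Extend each core by $n$ blocks on both sides, as far as possible, to obtain a window $I$.

Define a problem on $I$ by keeping the factors $A_t$ that lie inside $I$, and replacing each severed factor by $\{0\}$ on the half-block that remains. Only $A_t$ contributes to $\omega_t$, so this problem has width at most $w$. Let $z^I$ be its solution.

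Each block lies in at most three windows. Applying (4) to the windows and to the whole problem gives

$$Z:=\Big(\sum_I\|z^I\|^2\Big)^{1/2}\le\frac{2\sqrt3}{\sigma}\|g^0\|\le\frac7\sigma\|z^*\| .$$

One iteration of PDG transmits information only between neighbouring blocks. Started at zero, the $n$-th iterates for the window and for the whole problem thus agree on the core of $I$. By the contraction property, the vector assembled from the cores of the $z^I$ lies within $(\sigma/100)(Z+\|z^*\|)$ of $z^*$.

Compute each $z^I$ to relative accuracy $\sigma/100$ by Theorem 3.5. This takes three batches of disjoint windows, each window having at most $3n$ blocks. Assemble the cores and project onto $S$. The error is at most

$$(\sigma/100)(2Z+\|z^*\|)\le\|z^*\|/2 .$$

Since $\log(6n)=O(\log(2/\sigma))$, the bound follows after enlarging the constant in $\Lambda$. □

Because $\sigma$ enters Theorem 3.5 only through a logarithm, a small regularization removes assumption (2).

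THEOREM 4.2. *Let the $T_t$ be arbitrary maximal monotone operators, and let $A$ have width at most $w$. Suppose that (P) has a solution $z^*$. For $0<\varepsilon<1$, in at most $\Lambda(p)\log^2(2d/\varepsilon)$ rounds one can find $\bar z\in A\times B$ with*

$$\operatorname{dist}\big(\bar z,\mathrm{Gr}(T)\big)\le\varepsilon\|z^*\| .$$

*Proof.* For $g=(u,v)$, write $g^\top=(v,u)$. Put $\delta=\varepsilon/6$, and let $T^\delta$ have the graph

$$\{g+\delta g^\top:\ g\in\mathrm{Gr}(T)\}.$$

The sum of the two components of $g+\delta g^\top$ is $(1+\delta)(u+v)$. So one decomposition for $T^\delta$ costs one decomposition for $T$.

If $e$ is the difference of two points of $\mathrm{Gr}(T_t)$, then

$$q(e+\delta e^\top)=(1+\delta^2)q(e)+\delta\|e\|^2\ge\tfrac\delta4\|e+\delta e^\top\|^2 .$$

The blocks of $T^\delta$ are thus maximal monotone and satisfy (2) with $\sigma=\delta/4$. Let $z^\delta=g+\delta g^\top\in S$ solve the regularized problem. Then

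$$0=q(z^\delta-z^*)=q(g-z^*)+\delta\langle g-z^*,g\rangle+\delta^2q(g).$$

The first term on the right is nonnegative. Hence $(1-\delta/2)\|g\|^2\le\|g\|\,\|z^*\|$, and $\|g\|\le2\|z^*\|$.

Theorem 3.5, with relative accuracy $\delta$, now gives $\bar z\in S$ such that

$$\|\bar z-g\|\le\delta\|z^\delta\|+\delta\|g\|\le3\delta\|g\|\le\varepsilon\|z^*\| .$$

Enlarging the constant in $\Lambda$ gives the stated count. □

In particular, the theorem covers (1) with arbitrary closed proper convex functions $f_t$, provided that a primal-dual solution exists. The periods may contain hard constraints, and the dynamics need not be stable.

Some limits of these results should be noted. They concern the number of consultations of the subsystems. We give no efficient implementation of the operations on $\Sigma$, and the constants are much too large for practical use. The factor $\Lambda(p)$ remains $p^{o(1)}$ for fixed $d$ and $w=o((\log p)^{1/4})$, but this does not cover general scenario trees. We do not know whether $2^{O(\sqrt{\log p})}$ can be replaced by a power of $\log p$.

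## Appendix.

The correspondence between monotone and nonexpansive operators [14] turns Theorem 3.5 into a result on parallel computation in time. Let $F_1,\dots,F_p$ be unknown maps from $\mathbb R^n$ to itself, let $\xi_0$ be given, and put $\xi_t=F_t(\xi_{t-1})$. In this appendix, a round evaluates each map at one point. Direct iteration takes $p$ rounds.

PROPOSITION A.1. *Suppose that all the $F_t$ are nonexpansive, and let $R=\max_t\|F_t(\xi_0)-\xi_0\|$. For $0<\varepsilon<1$, all the $\xi_t$ can be computed with error at most $\varepsilon R$ in*

$$2^{O(n^2\sqrt{\log 2p})}\log^2(2/\varepsilon)$$

*rounds.*

*Proof.* Translate so that $\xi_0=0$. Put $\delta=\varepsilon/(2p^2)$, and let $\xi_t^\delta$ be the orbit of 0 under the maps $(1-\delta)F_t$. Both orbits have norms at most $pR$, and

$$\|\xi^\delta_t-\xi_t\|\le\|\xi^\delta_{t-1}-\xi_{t-1}\|+\delta\|\xi_t\| .$$

They therefore differ by at most $\varepsilon R/2$.

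Take $d=2n$, and write $x_t=(x_t^-,x_t^+)$. Define $\mathrm{Gr}(T_t)$ by

$$(x_t-y_t)^-=0,\qquad (x_t-y_t)^+=(1-\delta)F_t\big((x_t+y_t)^-\big).$$

A proximal decomposition costs one evaluation of $F_t$. The identity $4q(z)=\|x+y\|^2-\|x-y\|^2$ gives (2) with $\sigma=\delta/4$.

Let $A$ be given by $x_t^+=x_{t+1}^-$ for $1\le t<p$. Its width is at most $n$. The space $B$ is given by $y_t^++y_{t+1}^-=0$ for $1\le t<p$, together with $y_1^-=y_p^+=0$. At the solution,

$$(x_1+y_1)^-=0,\qquad (x_{t+1}+y_{t+1})^-=(x_t-y_t)^+ .$$

It follows that $(x_t-y_t)^+=\xi_t^\delta$ for every $t$.

On $S$ we have $\|z\|=\|x-y\|$. In particular $\|z^*\|\le p^{3/2}R$. Theorem 3.5, with relative accuracy $\varepsilon/(2p^{3/2})$, gives every $\xi^\delta_t$ within $\varepsilon R/2$. □

A standard pointer-chasing argument shows that the Lipschitz constant 1 cannot be increased, even on the line.

PROPOSITION A.2. *Let $L>1$ and $m=1+\lceil\log_L(2p)\rceil$. Consider $L$-Lipschitz maps $F_t:\mathbb R\to\mathbb R$ with $|F_t(0)|\le1$, and let $\xi_0=0$. Every deterministic method that always finds $\xi_p$ with error less than $1/2$ needs at least $\lfloor p/m\rfloor$ rounds in the worst case.*

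*Proof.* Form $k=\lfloor p/m\rfloor$ groups of $m$ consecutive maps, and let the remaining maps be the identity. Each group consists of one hidden map followed by $m-1$ multiplications by $L$. Put $h=L^{1-m}\le1/(2p)$.

Suppose that a group has input $\xi$, and let $\xi'\in[0,1]$. The hidden map

$$\zeta\mapsto\max\big(h\xi'-|\zeta-\xi|,\,0\big)$$

makes the output of the group equal to $\xi'$. This map vanishes at distance at least $h$ from $\xi$.

An adversary answers zero for all hidden maps that it has not yet fixed. On seeing the queries of round $i<k$, it chooses $\xi'\in[0,1]$ at distance at least $h$ from the $i$ points queried so far in the hidden map of group $i+1$. This is possible because $2hi<1$. It then fixes the hidden map of group $i$ so that this group outputs $\xi'$, and answers accordingly. By the choice made in the preceding round, this agrees with all earlier answers.

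After $k-1$ rounds, the last group can still output either 0 or 1. □

*Observation.* In fixed dimension and at fixed accuracy, the deterministic round complexity of computing an orbit is $p^{o(1)}$ for nonexpansive maps, and $p^{1-o(1)}$ for every fixed Lipschitz constant greater than 1.
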